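\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{\bf Decision-Dependent Distributionally Robust Pricing\\ without Continuity: Optimal Rates from Offline Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a seller who sets the prices of $T$ periods or products from $N$ offline observations of price and demand. Customers maximize an unknown random quasi-linear utility, and the demand distribution may be discontinuous in the price. We construct decision-dependent ambiguity sets by estimating consumer surplus, and prove that the resulting distributionally robust prices carry a revenue guarantee and attain the minimax optimality gap. For the best choice of logged prices, the gap is $N^{-1/\max\{T+2,\,2T-1\}}$ times a logarithmic factor that we determine exactly. For a typical log of randomly scattered prices, it is $N^{-1/(2T-1+2/T)}$ up to logarithms. If utility maximization is weakened to the law of demand, it is of order $(\log N/N)^{1/(2T+1)}$. In particular, for $T\ge3$ and utility-maximizing customers, noisy observations of demand are worth as much as exact ones, up to logarithms.
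\end{abstract}

\section{Introduction}

A seller who prices from historical records does not know the distribution of demand, and that distribution moves with the price. Distributionally robust optimization (DRO) handles the first difficulty by optimizing against a set of distributions \cite{kuhn}. Decision-dependent DRO (DD-DRO) handles the second by letting this set vary with the decision \cite{luo}. The output is a price together with a revenue that can be promised at that price. We determine how close this promise can come to the optimal revenue when all that is known about the customers is that they optimize.

\subsection{Decision-Dependent Demand}

Qu, Jia and You \cite{qjy} ask how to design decision-dependent ambiguity sets of the right size, with the aim of pricing $T$ periods without a demand model. They interpolate the empirical demand distributions at the logged prices and place a Wasserstein ball around the result. Their radius requires a known Lipschitz constant for the demand distribution and many repetitions of each price. For $T\ge3$, their bound on the optimality gap is at best of order $N^{-1/(2T)}$.

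Continuity is a real restriction here. A fleet that charges in the cheapest period moves its entire load when two prices cross. Even a customer who buys one unit below a reservation price produces a jump, and the data cannot locate it between two logged prices. Wasserstein balls of a common radius therefore cannot both shrink and cover the truth at all prices.

Without continuity, the case $T=1$ is understood: about $\eps^{-3}$ posted prices are needed for a gap $\eps$ \cite{kl,leme}. In higher dimension the closest work is that of Zhu et al.\ \cite{zhu} on the parallel problem of contract design. They discretize along rays, using about $\eps^{-(2T-1)}$ points, which leads to $\eps^{-(2T+1)}$ observations. Their lower bound has exponent $T+2$. Ai, Simchi-Levi and Zhong \cite{ai} have since found the optimal \emph{online} rate for contracts. Their method steers each decision by the previous responses, which is not possible with offline data. Chen et al.\ \cite{chen} derive robust prices from the transactions of customers who choose a single product. To our knowledge, the optimal offline rate under general utility maximization was not known for any $T\ge2$.

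\subsection{DD-DRO Based on Consumer Surplus}

Mean demand is the negative gradient of a convex function, the expected consumer surplus. This fact underlies nonparametric welfare estimation \cite{hn} and online welfare maximization \cite{roth}. It makes revenue a derivative of the surplus along a ray of prices.

The $\eps$-optimal prices may fill only a tube of length $\eps$ and width $\eps^2$ around such a ray. At our sample sizes this tube can contain too few observations to average. We instead estimate the difference in surplus between its two ends, by integrating observed demand along many paths that leave the tube. The variance is the energy of the corresponding flow. The exponent changes at $T=3$ because a surface transverse to the rays has dimension $T-1$, and lattices have bounded effective resistance from dimension three on.

\subsection{Contributions}

\begin{itemize}
\item We construct ambiguity sets that cover the true demand distribution at all prices simultaneously. They need no smoothness constant and no repeated prices.
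\item We determine the minimax optimality gap up to constant factors for the best price log, and up to logarithmic factors for a typical scattered log. DD-DRO attains both rates. The lower bounds apply to every pricing rule.
\item We show that the exponent $2T+1$ cannot be improved offline under the law of demand alone. For $T\ge3$, utility maximization thus saves a factor of about $\eps^{-2}$ in data, which is the whole cost of the noise.
\end{itemize}

\section{Overview: Offline Pricing as DD-DRO}

Prices lie in $\cX=[0,1]^T$ and demands in $\Xi=[0,1]^T$. At price $x$, demand has law $Q(x)$, where $Q$ is a Borel kernel. Write
\[
m(x)=\E_{Q(x)}[\xi],\qquad R(x)=x\cdot m(x),\qquad J^\star=\sup_{x\in\cX}R(x).
\]
The data consist of a \emph{log} $X=(x_1,\dots,x_N)$ and independent demands $\xi_n\sim Q(x_n)$. As in \cite{qjy}, the log is treated as fixed and the guarantees refer to the randomness of the demands. Given ambiguity sets $\cP(x)$, we solve
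\begin{equation}\label{dro}
\hat J_N=\max_{x\in\cX}\ \min_{P\in\cP(x)}\E_P[x\cdot\xi].\tag{DD-DRO}
\end{equation}
Let $\hat x_N$ be a maximizer and $J_N=R(\hat x_N)$. For a resolution $\eps$ that the log can support, Theorems \ref{thm:cov} and \ref{thm:oos} give, with probability at least $1-\beta$,
\[
Q(x)\in\cP(x)\ \text{ for all }x,\qquad J^\star-C\eps\le\hat J_N\le J_N\le J^\star .
\]
The benchmark for a class $\cQ$ of kernels is the minimax gap
\[
\cG(X,\cQ)=\inf_{\hat x}\ \sup_{Q\in\cQ}\ \E\,[J^\star-R(\hat x)],
\]
where $\hat x$ ranges over all pricing rules, including randomized ones. Theorem \ref{thm:main}, our main result, gives the following sample sizes for a gap $\eps$. They are necessary and sufficient up to logarithms.

\begin{center}
\begin{tabular}{lll}
\toprule
Demand model & Log & Sample size\\
\midrule
utility maximization & best possible & $\eps^{-\max\{T+2,\,2T-1\}}$\\
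utility maximization & typical scattered & $\eps^{-(2T-1+2/T)}$\\
law of demand & best possible & $\eps^{-(2T+1)}$\\
\bottomrule
\end{tabular}
\end{center}

Throughout, $T$ is fixed, $|\cdot|$ is the Euclidean norm, and
\[
\kappa=2T-1+2/T,\qquad L=\lceil\log(N/\beta)\rceil .
\]
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $T$ and, when prices are drawn from a density, on its bounds.

\section{Surplus-Based DD-DRO}\label{sec:con}

Let $q$ be a large power of two. Put $\eps=1/q$, $K=T^2$ and $\theta=\eps^{1/K}$. Following \cite{zhu}, we discretize along rays, with directions
\[
\cE=\big\{e\in\{\eps^2,2\eps^2,\dots,1\}^T:\ \|e\|_\infty=1\big\},\qquad |\cE|\le Tq^{2T-2}.
\]
For $e\in\cE$, let $t(e)$ be the first index with $e_t=1$. Define the \emph{slopes}
\[
g_j(e)=e\cdot m(j\eps e),\qquad 0\le j\le q,
\]
so that $R(j\eps e)=j\eps\,g_j(e)$. The ambiguity sets are built from estimates $\hat g_j(e)$, $1\le j\le q-2$.

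\begin{definition}[Ambiguity Sets]\label{def:amb}
Given a radius $r_N$, for $e\in\cE$ and $1\le j\le q-3K$, let $\underline g_j(e)$ be the number
\[
\min_{0\le k<K}\hat g_{j+3k+1}(e)-r_N-T\eps
\]
clipped to $[0,\|e\|_1]$. Set $\cP(j\eps e)=\{P:\ e\cdot\E_P[\xi]\ge\underline g_j(e)\}$. At every other price, $\cP(x)$ consists of all distributions on $\Xi$.
\end{definition}

We give estimates for three kinds of log.

\subsection{The Shell Log}

Let $T\ge3$. Put $\Lambda=\log_2q$ if $T=3$ and $\Lambda=1$ otherwise, and let $S=\Lambda L$. For $1\le j\le q$ and $1\le t\le T$, the \emph{face}
\[
F_{j,t}=\{j\eps e:\ e\in\cE,\ e_t=1\}
\]
is a $(T-1)$-dimensional lattice box with $q^2$ points per side and edges of length at most $\eps^2$. One of its corners is $j\eps\one$. Cut each edge of each face into $S$ equal pieces, and cut the diagonal $[0,\one]$ into $q^4S$ equal pieces. The \emph{shell log} has one price at the midpoint of each piece. Its size is at most $C\Lambda Lq^{2T-1}$.

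For a directed path $\gamma$ made of pieces, let $I(\gamma)=\sum\xi_n\cdot\Delta_n$. The sum runs over the pieces of $\gamma$, with $\Delta_n$ the displacement along a piece and $\xi_n$ the demand observed on it.

We average over paths, using the random path method for flows of small energy \cite[Ch.~2]{lp}. Given a point $p$ of a face, let $p_0=p$. For $1\le k\le2\log_2q$, choose $p_k$ independently and uniformly from the dyadic block of the face that contains $p$ and has $2^k$ points per side. Stage $k$ of the path $\gamma_p$ goes from $p_{k-1}$ to $p_k$, changing the coordinates one at a time in increasing order. Let $V(p)$ be the average of $I(\gamma_p)$ over these choices. For $p=j\eps e$, working in $F_{j,t(e)}$, set
\begin{equation}\label{eq:shell}
\hat U(p)=V(p)-V(j\eps\one)-I([0,j\eps\one]),\qquad
\hat g_j(e)=\frac{\hat U(j\eps e)-\hat U((j+1)\eps e)}{\eps}.
\end{equation}

\subsection{Scattered Logs}

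\begin{definition}[Scattered Log]
A log is $\omega$-scattered if every open parallelepiped in $\cX$ of volume at least $\omega$ contains at least $L$ logged prices.
\end{definition}

Suppose the log is $\eps^\kappa$-scattered. If $T=1$, let $\hat g_j$ be the average demand at the logged prices in $(j\eps,(j+1)\eps)$. There are at least $q^2L$ of them.

Let $T\ge2$ and $\rho=\eps^{2-2/T}\le\eps$. Fix $e$ and $j$. Let $B$ be the $T\times(T-1)$ matrix whose columns are the coordinate vectors with indices $i\ne t(e)$, with sign $+$ if $j\eps e_i\le1/2$ and sign $-$ otherwise. For $0\le u\le\eps$ and $y=(s,w)\in\R\times\R^{T-1}$, put
\[
A_u(y)=(j+s)\eps e+uBw .
\]
The tube $A_u([0,1]^T)$ lies in $\cX$ and has volume $\eps u^{T-1}$. For $\eps^2\le u\le\rho$, divide $[0,1]^T$ into $k_u^T$ equal cubes, where
\[
k_u=\big\lfloor\eps^{-2/T}(u/\rho)^{1-1/T}\big\rfloor\ \ge\ \lfloor\theta^{-2}\rfloor .
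\]
Since $\eps\rho^{T-1}=\eps^{\kappa-2}$, the image of each cube has volume at least $\eps^\kappa$. Let $\hat m_u(y)$ be the average demand at the logged prices in the image of the open cube containing $y$. With $\phi(s)=6s(1-s)$ and all $y$-integrals taken over $[0,1]^T$, set
\begin{equation}\label{eq:scat}
\hat g_j(e)=\int\phi(s)\,e\cdot\hat m_\rho(y)\,dy+\frac1\eps\int_{\eps^2}^{\rho}\!\int\phi'(s)\,Bw\cdot\hat m_u(y)\,dy\,du .
\end{equation}
The first term averages over a wide tube. The second uses the transverse components of demand to correct for its width.

\subsection{The Replicated Log}

The \emph{replicated log} repeats each price $j\eps e$, for $e\in\cE$ and $1\le j\le q$, exactly $q^2L$ times. Its size is at most $TLq^{2T+1}$. Here $\hat g_j(e)$ is the average of $e\cdot\xi_n$ at $j\eps e$. This is the offline form of the method of \cite{zhu}.

\section{Theoretical Guarantees}

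\subsection{Assumptions}

\begin{assumption}[Utility Maximization]\label{as:u}
There is a random utility $v$ on $\Xi$, whose law does not depend on the price, such that $Q(x)$ is the law of a maximizer of $v(\xi)-x\cdot\xi$ for every $x\in\cX$.
\end{assumption}

\begin{assumption}[Law of Demand]\label{as:m}
For all $x,x'\in\cX$, $(m(x)-m(x'))\cdot(x-x')\le0$.
\end{assumption}

Call the corresponding classes $\cQ_U$ and $\cQ_M$. The utility need not be concave or continuous, and ties may be broken in any way. Under Assumption \ref{as:u}, the expected surplus
\[
U(x)=\E\Big[\max_\xi\,(v(\xi)-x\cdot\xi)-\max_\xi v(\xi)\Big]
\]
satisfies
\begin{equation}\label{eq:sub}
U(x')\ge U(x)-m(x)\cdot(x'-x),
\end{equation}
because the bundle chosen at $x$ is also available at $x'$. Thus $U$ is convex, $\cQ_U\subset\cQ_M$, and $U(x)-U(x')$ is the line integral of $m$ along the segment from $x$ to $x'$. We extend $U$ to $\R^T$ by taking the supremum over $x\in\cX$ of the right side of \eqref{eq:sub}. The extension is convex and $1$-Lipschitz for $\|\cdot\|_1$, and \eqref{eq:sub} holds for all $x'\in\R^T$.

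Under either assumption, $g_j(e)$ lies in $[0,\|e\|_1]\subset[0,T]$ and is nonincreasing in $j$. We drop $e$ from the notation and put $\Omega_j=g_{j-1}-g_{j+2}\ge0$.

\subsection{High-Probability Coverage}

Demand can jump inside a cell of the interpolation $\hat m_u$. Convexity limits the total size of these jumps.

\begin{lemma}\label{lem:osc}
Let $f$ be convex on $[-1,2]^T$ with $|f|\le H$. Divide $[0,1]^T$ into $k^T$ equal cubes, where $k\ge4T$. For a cube $Z$, let $o(Z)$ be the $\ell_\infty$-diameter of the set of subgradients of $f$ at points of $Z$. Then $k^{-T}\sum_Zo(Z)\le64T^3H/k$.
\end{lemma}

\begin{proof}
Let $h=2T/k\le1/2$, let $z$ be the center of $Z$, and let $b_1,\dots,b_T$ be the coordinate vectors. Put $\delta_i(z)=f(z+hb_i)+f(z-hb_i)-2f(z)$ and $\delta=\sum_i\delta_i$. After we subtract a supporting affine function at $z$, the function takes values in $[0,\delta(z)]$ on the $\ell_1$-ball of radius $h$ about $z$. This ball contains $y\pm b_i/k$ for every $y\in Z$. Hence $o(Z)\le2k\delta(z)$.

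The sum of $\delta_i$ along a row of cubes in direction $b_i$ telescopes to at most $4T$ increments of $f$ over steps of length $h$ inside $[-\frac12,\frac32]^T$. By convexity each increment is at most $4Hh$ in absolute value. There are $Tk^{T-1}$ rows in all, so $\sum_z\delta(z)\le32T^3Hk^{T-2}$.
\end{proof}

\begin{theorem}[Coverage]\label{thm:cov}
There are $C_0$ and $q_0$, depending only on $T$, with the following property. Let $q\ge q_0$ and $r_N=C_0\eps$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $Q\in\cQ_U$, $T\ge3$, and the log contains the shell log;
\item[(ii)] $Q\in\cQ_U$ and the log is $\eps^\kappa$-scattered;
\item[(iii)] $Q\in\cQ_M$ and the log contains the replicated log.
\end{enumerate}
Then, with probability at least $1-\beta$, the corresponding estimates satisfy
\begin{equation}\label{eq:acc}
g_{j+1}-\theta\Omega_j-r_N\le\hat g_j\le g_j+\theta\Omega_j+r_N\qquad\text{for all }e\in\cE,\ 1\le j\le q-2 .
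\end{equation}
Whenever \eqref{eq:acc} holds, $Q(x)\in\cP(x)$ for all $x\in\cX$.
\end{theorem}

\begin{proof}
For a statistic $Y=\sum_nc_n\cdot\xi_n$ with nonrandom coefficients, put $\sigma(Y)=(\sum_n\|c_n\|_1^2)^{1/2}$. This is a norm of the coefficients. By Hoeffding's inequality, $|Y-\E Y|\le\sigma(Y)\sqrt L$ except with probability $2e^{-2L}\le\beta/N$. In each case there are at most $N$ estimates when $q$ is large. For \eqref{eq:acc} it therefore suffices to prove
\begin{equation}\label{eq:goal}
\sigma(\hat g_j)\le C\eps/\sqrt L,\qquad \operatorname{dist}\big(\E\hat g_j,[g_{j+1},g_j]\big)\le C\eps+\theta\Omega_j .
\end{equation}
In case (iii), and in case (ii) with $T=1$, the estimate averages at least $q^2L$ terms with means in $[g_{j+1},g_j]$, and \eqref{eq:goal} follows.

\emph{Case (i), bias.} Consider a straight run of pieces with common displacement $\Delta$, starting at $z$. The function $\varphi(s)=\Delta\cdot m(z+s\Delta)$ is nonincreasing and varies by at most $\|\Delta\|_1$. Both $\varphi(i+\frac12)$ and $U(z+i\Delta)-U(z+(i+1)\Delta)$ lie in $[\varphi(i+1),\varphi(i)]$. Summing over $i$, the mean of $I$ on the run differs from the decrease of $U$ by at most $\|\Delta\|_1$, whatever the length of the run.

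The path $\gamma_p$ has at most $2T\log_2q\le CS$ runs, each with $\|\Delta\|_1\le\eps^2/S$. It ends at a uniform point of the face. Hence $\E V(p)$ is within $C\eps^2$ of $U(p)$ minus the average of $U$ on the face. This average cancels in \eqref{eq:shell}, and the diagonal is a single run. Thus $\E\hat U(p)$ is within $C\eps^2$ of $U(p)-U(0)$. Since $U(j\eps e)-U((j+1)\eps e)\in[\eps g_{j+1},\eps g_j]$, the second part of \eqref{eq:goal} holds.

\emph{Case (i), noise.} Let $\pi_k(a)$ be the probability that stage $k$ uses the edge $a$. A stage uses each edge at most once, and $\sum_a\pi_k(a)\le T2^k$. It uses $a$ only if the $T-2$ lattice coordinates that are constant along $a$ agree with prescribed coordinates of $p_{k-1}$ or $p_k$. These are independent and uniform, so $\pi_k(a)\le2^{-(k-1)(T-2)}$. Therefore
\[
\sum_a\Big(\sum_k\pi_k(a)\Big)^2\le2\sum_{k\le k'}T2^k\,2^{-(k'-1)(T-2)}\le C\sum_{k'=1}^{2\log_2q}2^{-k'(T-3)}\le C\Lambda .
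\]
Each edge carries $S$ observations, so $\sigma(V(p))^2\le S(\eps^2/S)^2\,C\Lambda=C\eps^4/L$. On the diagonal, $\sigma^2\le q^4S(T\eps^4/S)^2\le T^2\eps^4/L$. The triangle inequality gives the first part of \eqref{eq:goal}.

\emph{Case (ii), the target.} Let $T\ge2$. Integration by parts in $s$ gives
\[
\Gamma(u):=\int\phi(s)\,e\cdot m(A_u(y))\,dy=\frac1\eps\int\phi'(s)\,U(A_u(y))\,dy .
\]
The first expression shows that $\Gamma(0)\in[g_{j+1},g_j]$. The second shows that $|\Gamma(\eps^2)-\Gamma(0)|\le C\eps$. Writing $U(A_{\eps^2}(y))-U(A_\rho(y))$ as a line integral, we obtain
\begin{equation}\label{eq:id}
\Gamma(\eps^2)=\Gamma(\rho)+\frac1\eps\int_{\eps^2}^\rho\!\int\phi'(s)\,Bw\cdot m(A_u(y))\,dy\,du .
\end{equation}
This is \eqref{eq:scat} with $m\circ A_u$ in place of $\hat m_u$. From $1/k_u\le2\eps^{2/T}(\rho/u)^{1-1/T}$ we get
\begin{equation}\label{eq:k}
k_\rho^{-T/2}+\frac{\rho}{\eps k_\rho}+\frac1\eps\int_{\eps^2}^\rho\frac{du}{k_u}\le C\eps,\qquad
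\frac1{k_\rho}+\int_{\eps^2}^\rho\frac{du}{uk_u}\le C\theta^2 .
\end{equation}

\emph{Case (ii), bias.} Apply Lemma \ref{lem:osc} to $f(y)=U(A_u(y))-U(j\eps e)+\eps g_js$. On $[-1,2]^T$ we have $|f|\le2\eps\Omega_j+2Tu$. At $y\in[0,1]^T$, one subgradient of $f$ is
\[
\big(\eps g_j-\eps\,e\cdot m(A_u(y)),\ -uB^\top m(A_u(y))\big).
\]
Moreover, $\E\hat m_u(y)$ is an average of values $m(A_u(y'))$ with $y'$ in the same cube as $y$. Hence, by \eqref{eq:k},
\[
|\E\hat g_j-\Gamma(\eps^2)|\le C\,\frac{\rho+\eps\Omega_j}{\eps k_\rho}+\frac C\eps\int_{\eps^2}^\rho\frac{u+\eps\Omega_j}{uk_u}\,du\le C\eps+C\theta^2\Omega_j .
\]
For large $q$ we have $C\theta\le1$, which gives the second part of \eqref{eq:goal}.

\emph{Case (ii), noise.} For fixed $u$, each $y$-integral in \eqref{eq:scat} combines $k_u^T$ disjoint averages of at least $L$ observations, with weights of size at most $Ck_u^{-T}$. Its norm $\sigma$ is thus at most $Ck_u^{-T/2}/\sqrt L$. Since $k_u^{-T/2}\le1/k_u$, the triangle inequality and \eqref{eq:k} give the first part of \eqref{eq:goal}.

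\emph{Coverage.} Assume \eqref{eq:acc}. We must show that $\underline g_j\le g_j$. Put $a_k=g_j-g_{j+3k}\in[0,T]$. By \eqref{eq:acc} and monotonicity,
\[
\hat g_{j+3k+1}\le g_j-a_k+\theta a_{k+1}+r_N .
\]
If $\underline g_j>g_j$, then $\theta a_{k+1}>a_k+T\eps$ for every $0\le k<K$. This forces $a_K>T\eps\theta^{-K}=T$, a contradiction.
\end{proof}

\subsection{Out-of-Sample and Optimality Guarantee}

A small uniform discount protects revenue against a much smaller error in the direction of the price vector. This argument is attributed to Nisan in \cite{chk} and is also used in \cite{zhu}.

\begin{theorem}[Out-of-Sample Performance]\label{thm:oos}
If $Q\in\cQ_M$ and \eqref{eq:acc} holds, then
\[
J^\star-2r_N-13T^3\eps\le\hat J_N\le J_N\le J^\star .
\]
\end{theorem}

\begin{proof}
Coverage gives $\hat J_N\le J_N$, and $J_N\le J^\star$ by definition. It suffices to show, for every $x\in\cX$, that
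\begin{equation}\label{eq:two}
\hat J_N\ge2R(x)-J^\star-2r_N-(6K+7)T\eps .
\end{equation}
Let $s=\|x\|_\infty$. If $s\le(3K+3)\eps$, then \eqref{eq:two} follows from $2R(x)-J^\star\le R(x)\le Ts$ and $\hat J_N\ge0$.

Otherwise choose $e\in\cE$ with $0\le e-x/s\le\eps^2\one$, and an integer $i$ with $\eps\le s-i\eps\le2\eps$. Apply the law of demand to $x$ and $i\eps e$. Their difference is $(s-i\eps)e$ plus a vector of $\ell_1$-norm at most $T\eps^2$. Hence
\[
g_i\ge e\cdot m(x)-T\eps\ge R(x)/s-T\eps .
\]
Put $j=i-3K$, so that $1\le j\le q-3K$. Then
\[
j\eps g_i\ge R(x)-(3K+3)T\eps,\qquad j\eps g_j=R(j\eps e)\le J^\star .
\]
By \eqref{eq:acc}, each estimate that enters $\underline g_j$ is at least $g_i-(g_j-g_i)-r_N$. Thus $\underline g_j\ge2g_i-g_j-2r_N-T\eps$. Since $\hat J_N\ge j\eps\,\underline g_j$, inequality \eqref{eq:two} follows.
\end{proof}

\subsection{Minimax Optimality}

\begin{theorem}[Optimal Rates]\label{thm:main}
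Fix $T\ge1$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] Taking the infimum over all logs of size $N$,
\[
\inf_X\cG(X,\cQ_U)\asymp\alpha_N:=
\begin{cases}
(\log N/N)^{1/(T+2)},&T\le2,\\
(\log^2N/N)^{1/5},&T=3,\\
(\log N/N)^{1/(2T-1)},&T\ge4.
\end{cases}
\]
\item[(b)] Let the logged prices be drawn independently from a density on $\cX$ that is bounded above and away from zero. With probability tending to one, the resulting log satisfies
\[
c\,(N\log^TN)^{-1/\kappa}\le\cG(X,\cQ_U)\le C\,(\log N/N)^{1/\kappa}.
\]
\item[(c)] Under the law of demand alone, $\inf_X\cG(X,\cQ_M)\asymp(\log N/N)^{1/(2T+1)}$.
\end{enumerate}
Every upper bound is attained by \eqref{dro} with the sets of Definition \ref{def:amb} and $\beta=1/N$. In (b), the estimates do not use the density.
\end{theorem}

\begin{proof}
In each case of Theorem \ref{thm:cov}, Theorem \ref{thm:oos} bounds the expected gap by $C\eps+T\beta$. For (c), and for (a) with $T\ge3$, take the largest $q$ for which the replicated log or the shell log has size at most $N$. Any remaining prices are chosen arbitrarily.

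For (b) we use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl}. Let $\mu_N$ be the empirical measure of $N$ independent draws from $\mu$. With probability at least $1-\beta$, every set $A$ in a class of VC dimension $d$ satisfies
\[
\mu(A)-\mu_N(A)\le2\sqrt{\mu(A)\,\big(d\log(2N+1)+\log(4/\beta)\big)/N}.
\]
Parallelepipeds are intersections of $2T$ half-spaces, so their VC dimension is bounded in terms of $T$. The log is therefore $(CL/N)$-scattered with probability at least $1-\beta$. Take the largest $q$ with $\eps^\kappa\ge CL/N$. For $T\le2$ we have $\kappa=T+2$, so this also gives the remaining upper bounds in (a).

The lower bounds are proved in the Appendix.
\end{proof}

\subsection{Tractability}

The inner minimum in \eqref{dro} equals $j\eps\,\underline g_j(e)$ at $j\eps e$ and zero elsewhere. The problem thus reduces to taking the largest of at most $N$ numbers. Each estimate is linear in the demands, with coefficients determined by the log. In \eqref{eq:shell} these are sums of explicit traversal probabilities. In \eqref{eq:scat} the integrand in $u$ is piecewise constant, with polynomially many breakpoints. For fixed $T$, the procedure takes a number of arithmetic operations polynomial in $N$.

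\section{Case Study: Planning a Price Experiment}

We now consider three practical choices: whether to repeat prices, whether to use a grid, and whether to record how the prices were randomized.

\begin{proposition}[Repetition and Grids]\label{prop:grid}
If a log has $N_x$ distinct prices, then $\cG(X,\cQ_U)\ge cN_x^{-1/(2T-1)}$. If $T\ge2$ and the log lies in $\delta\mathbb Z^T$ with $\delta$ small, then $\cG(X,\cQ_U)\ge c\sqrt\delta$. Both bounds hold even if $Q(x_n)$ is revealed exactly at every logged price.
\end{proposition}

The proof is in the Appendix. For $T\ge3$, the shell log matches the first bound up to logarithms with one noisy observation per price. A full cubic grid of $N$ prices gives a gap of order at least $N^{-1/(2T)}$, although its covering radius has the smallest possible order. So the covering radius, which drives the guarantee of \cite{qjy}, does not measure the quality of a log in our model.

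Theorem \ref{thm:main}(b) concerns guarantees for the realized log. A seller who knows the logging density, and accepts a guarantee that also averages over the draw of the log, can do better. Known sampling probabilities play a similar role in \cite{rr}.

\begin{proposition}[Known Logging Density]
Let $T\ge3$, $q\ge q_0$ and $Q\in\cQ_U$. Draw $N\ge T\Lambda Lq^{2T-1}$ prices independently from a known density $\pi$ that is bounded away from zero. There are estimates that satisfy \eqref{eq:acc} with $r_N=C\eps$, with probability at least $1-\beta$ over prices and demands jointly. For $\beta=1/N$, the resulting gap is $O(\alpha_N)$.
\end{proposition}

\begin{proof}
Identity \eqref{eq:id} remains valid with $\eps$ in place of $\rho$. A change of variables turns it into $\Gamma(\eps^2)=\int\Psi(x)\cdot m(x)\,dx$, where $\Psi$ is supported in $A_\eps([0,1]^T)$ and
\[
\big|\Psi((j+s)\eps e+Bw)\big|\le C\eps^{-2}\max\{\|w\|_\infty,\eps^2\}^{2-T}.
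\]
Hence $\sup|\Psi|\le C\eps^{2-2T}$ and $\int|\Psi|^2\le C\Lambda\eps^{3-2T}$. The estimate $\hat g_j=N^{-1}\sum_n\Psi(x_n)\cdot\xi_n/\pi(x_n)$ has mean $\Gamma(\eps^2)$. By Bernstein's inequality, except with probability $\beta/N$, it deviates from this mean by at most
\[
C\sqrt{L\Lambda\eps^{3-2T}/N}+CL\eps^{2-2T}/N\le C\eps .
\]
A union bound and Theorem \ref{thm:oos} finish the proof.
\end{proof}

Take the three-period horizon used in \cite{qjy}. Up to logarithms, a gap $\eps$ costs $\eps^{-5}$ observations with the shell log or with recorded randomization, and $\eps^{-17/3}$ with a given scattered log. It costs at least $\eps^{-6}$ with a full cubic grid. If only the law of demand is assumed, it costs $\eps^{-7}$ even with the best log.

\section{Conclusion}

Utility maximization is enough to certify near-optimal prices from offline data, and surplus-based DD-DRO does so at the optimal rate. The ambiguity sets constrain a single moment at each candidate price, and that moment is learned largely from observations at other prices.

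Our results are for a fixed horizon and for logs that do not react to past demand. The dependence of the constants on $T$ and the logarithmic factor in Theorem \ref{thm:main}(b) remain open.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{From Mean Demand to Customers}

\begin{lemma}\label{lem:real}
To every continuous $m:\cX\to[\frac13,\frac23]^T$ one can assign a kernel $Q_m$ with mean $m$ such that
\[
\mathrm{KL}\big(Q_m(x)\,\|\,Q_{m'}(x)\big)\le C|m(x)-m'(x)|^2 .
\]
If $m=-\nabla U$ with $U$ convex, then $Q_m\in\cQ_U$.
\end{lemma}

\begin{proof}
Let $\eta$ have mean zero and a fixed Lipschitz density on $\R^T$ supported in $[-\frac16,\frac16]^T$. With probability $\frac12$, let demand be a uniform point of $\Xi$ that does not depend on $x$. Otherwise let it be $2m(x)-\frac12\one+\eta$. The mean is $m(x)$. The density is at least $\frac12$ on $\Xi$ and is Lipschitz in $m(x)$. This bounds the $\chi^2$-divergence, and hence the KL divergence, as claimed.

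If $m=-\nabla U$, then in both cases demand equals $-\nabla W(x)$ for a random convex function $W$. Put $v(\xi)=\min_{x'\in\cX}\{W(x')+x'\cdot\xi\}$, which is concave and nondecreasing. Then $v(\xi)-x\cdot\xi\le W(x)$, with equality at $\xi=-\nabla W(x)$.
\end{proof}

All our examples perturb an equal-revenue demand, as is usual for one product \cite{kl,leme}. Let $U_0$ be the separable convex function with
\[
-\partial_tU_0(x)=\min\{3/5,\ 2/(5x_t)\}\in[2/5,3/5].
\]
Its revenue is at most $J_0=2T/5$, with equality on $\cW=(\frac23,1)^T$. On $\cW$ we have $\nabla^2U_0\succeq\frac25\,\mathrm{Id}$.

Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\chi(0)=1$. Fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Given a unit vector $\nu$, write $x=s\nu+z$ with $z\perp\nu$, and let $u=|z|$. Put $\bar s=\frac56\sqrt T$. Below, $\eps$ is small and $b>0$ is a small constant depending only on $T$.

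\subsection{Lower Bounds in Theorem \ref{thm:main}(a) and (c)}

Fix any log. Choose a spherical cap around $\one/\sqrt T$ and an interval $\mathcal S$ around $\bar s$ such that $s\nu\in[\frac34,\frac{11}{12}]^T$ for all $\nu$ in the cap and $s\in\mathcal S$. If $T=1$, then $\nu=1$ and $u=0$. The interval $\mathcal S$ contains $M\ge c/\eps$ disjoint intervals $[s_i-\eps,s_i+\eps]$.

\emph{A ridge along a ray.} Let
\[
F(x)=u-\eps^2\log(1+u/\eps^2),\qquad \bar U=U_0+F/30 .
\]
The function $F$ is convex and $C^2$, and $\nabla F=z/(u+\eps^2)$. Thus $|\nabla F|\le1$ and $x\cdot\nabla F\ge0$. The revenue of $\bar U$ is therefore at most $J_0$, with equality at $s\nu$ for $s\in\mathcal S$. Let $h^\perp$ denote the component of $h$ orthogonal to $\nu$. Differentiating $\nabla F$ gives, on $\cW$,
\begin{equation}\label{eq:curv}
h^\top\nabla^2\bar U\,h\ge\tfrac1{30}\|h\|_x^2,\qquad \|h\|_x^2:=(h\cdot\nu)^2+\frac{\eps^2|h^\perp|^2}{(u+\eps^2)^2}.
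\end{equation}

\emph{The alternatives.} Put $D_i(x)=\eps^2\chi((s-s_i)/\eps)\,\psi(u)$, where
\[
\psi(u)=\begin{cases}
\zeta(u/\eps),&T\le2,\\
\zeta\big(1+2\log(u/\eps^2)/\log(1/\eps)\big),&T=3,\\
\zeta(u/\eps^2),&T\ge4.
\end{cases}
\]
Each profile equals $1$ on $[0,\eps^2]$, vanishes beyond $2\eps$, and satisfies $|\psi'|\le C/u$ and $|\psi''|\le C/u^2$. So $D_i$ is supported in $\cW$, and
\begin{equation}\label{eq:D}
|h^\top\nabla^2D_i\,h|\le C\|h\|_x^2,\qquad |\nabla D_i|^2\le C\big(\eps^2\psi^2+\eps^4\psi'^2\big)\le C .
\end{equation}
By \eqref{eq:curv}, $U_i=\bar U+bD_i$ is convex, and its mean demand lies in $[\frac13,\frac23]^T$. Lemma \ref{lem:real} turns it into a model in $\cQ_U$.

The revenue of model $i$ is at most $J_0$ outside the slab $|s-s_i|\le\eps$. On the ray inside this slab it equals $J_0-b\eps s\chi'((s-s_i)/\eps)$, which exceeds $J_0+c\eps$ somewhere. Any price outside slab $i$ thus loses at least $c\eps$ in model $i$.

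\emph{The information in the log.} Let $P_i$ and $\bar P$ be the laws of the data under $U_i$ and $\bar U$. Since the slabs are disjoint, Lemma \ref{lem:real} and \eqref{eq:D} give
\[
\mathcal I:=\frac1M\sum_i\mathrm{KL}(P_i\|\bar P)\le C\eps\sum_{n:\,x_n\in\cW}\big(\eps^2\psi^2+\eps^4\psi'^2\big)(u(x_n)).
\]
For $T=1$ this is at most $CN\eps^3$. For $T\ge2$, draw $\nu$ uniformly from the cap. For fixed $x\in\cW$, the distance $u=|x|\sin\angle(x,\nu)$ has density at most $Cu^{T-2}$ on $[0,2\eps]$. Some $\nu$ therefore satisfies
\[
\mathcal I\le CN\eps\int_0^{2\eps}\big(\eps^2\psi^2+\eps^4\psi'^2\big)u^{T-2}\,du\le CN\cdot
\begin{cases}
\eps^4,&T=2,\\
\eps^5/\log(1/\eps),&T=3,\\
\eps^{2T-1},&T\ge4.
\end{cases}
\]
Take $\eps$ to be a small constant multiple of $\alpha_N$. Then $\mathcal I\le\frac14\log M$ for large $N$. By Fano's inequality \cite[Ch.~2]{tsy}, any guess of $i$ errs with average probability at least $1-(\mathcal I+\log2)/\log M\ge\frac12$. Applying this to the slab that contains $\hat x$ proves (a).

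\emph{The law of demand.} For (c), take $\psi(u)=\zeta(u/\eps^2)$ for every $T$, and use the mean demands
\[
m_i=-\nabla\bar U+b\,\eps^{-1}D_i\,\nu .
\]
The quadratic form of the Jacobian of the added term satisfies
\[
b\,\eps^{-1}|h\cdot\nu|\,|h\cdot\nabla D_i|\le Cb\|h\|_x^2 .
\]
By \eqref{eq:curv}, $m_i$ obeys Assumption \ref{as:m}. Its revenue is at most $J_0$ outside slab $i$ and equals $J_0+b\eps s_i$ at $s_i\nu$. Now $|m_i+\nabla\bar U|^2\le C\eps^2\psi^2$, with no term in $\psi'$. The same averaging gives $\mathcal I\le CN\eps^{2T+1}$. Fano's inequality, with $\eps$ a small multiple of $(\log N/N)^{1/(2T+1)}$, proves (c). \qed

\subsection{Proof of Proposition \ref{prop:grid}}

Use the models $U_i$ with $\psi(u)=\zeta(u/\eps^2)$, which satisfies \eqref{eq:D} for every $T$. Suppose the supports of two of the $D_i$ contain no logged price. The two models then have the same demand law at every logged price, and every price loses at least $c\eps$ in one of them. So the minimax gap is at least $c\eps/2$.

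For uniform $\nu$, the expected number of distinct logged prices in the union of the supports is at most $CN_x\eps^{2T-2}$. If $\eps$ is a small multiple of $N_x^{-1/(2T-1)}$, this is at most $M/2$ and $M\ge4$. This proves the first claim.

For the second, choose $\nu$ in the cap with $\nu_1-\nu_2=\delta/(2\bar s)$, and let $\eps^2=\delta/16$. On each support, $s(\nu_1-\nu_2)\in[\delta/4,3\delta/4]$ and $|z_1-z_2|\le2\sqrt2\,\eps^2<\delta/4$. The first two coordinates of the price thus differ by a number in $(0,\delta)$, which excludes every point of $\delta\mathbb Z^T$. \qed

\subsection{Lower Bound in Theorem \ref{thm:main}(b)}

For $T\le2$ the bound follows from (a), so let $T\ge3$. We use a wider tube and flatten its transverse profile near every logged price, in the manner of the fooling functions of numerical integration \cite{novak}. Put $\nu=\one/\sqrt T$ and $\lambda=\lceil\log N\rceil$. For a small constant $c_0$, let
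\[
\eps=c_0(N\lambda^T)^{-1/\kappa},\qquad \tau=\eps^{2/T},\qquad \rho=\eps^2/\tau,\qquad \delta=\lambda\tau .
\]
We work in the coordinates $y=(a,w)=((s-\bar s)/\eps,\ z/\rho)$. Let $Z=\{|a|\le1,\ |w|\le6\}$.

\emph{A typical log.} Since $\eps\rho^{T-1}=\eps^{\kappa-2}$, the expected number of logged prices per unit $y$-volume is at most $CN\eps^{\kappa-2}=Cc_0^\kappa\delta^{-T}$. Link two logged prices if their $y$-distance is at most $6\delta$. The expected number of self-avoiding chains with $\lambda$ links is at most $N(Cc_0^\kappa)^\lambda\le1/N$. The expected number of logged prices in $Z$ is at most $C\eps^{-2}\lambda^{-T}$.

With probability tending to one, therefore, every connected component has diameter at most $6\lambda\delta$, and $Z$ contains at most $\eps^{-2}$ logged prices. Fix such a log.

\emph{A flattened profile.} Choose a point $y_k$ in each component. Let $\vartheta_k$ be the indicator of the $2\delta$-neighborhood of that component, mollified at scale $\delta$. These functions have disjoint supports, each equals $1$ near its own component, and their first and second derivatives are at most $C/\delta$ and $C/\delta^2$. Let $\psi_0(y)=\zeta(|w|-3)$ and
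\[
\psi=\psi_0-\sum_k\vartheta_k\cdot\big(\psi_0-\psi_0(y_k)\big),\qquad D=\eps^2\chi(a)\,\psi(y).
\]
Then $0\le\psi\le1$, and $\psi$ is constant near each logged price. On the support of $\vartheta_k$ we have $|\psi_0-\psi_0(y_k)|\le C\lambda\delta$. Hence
\[
|\nabla_y\psi|\le C\lambda,\qquad\|\nabla_y^2\psi\|\le C\lambda/\delta=C/\tau .
\]
Since $\lambda\delta\to0$, for large $N$ we have $\psi=1$ near $\{|w|\le3\}$ and $\psi=0$ near $\{|w|\ge6\}$. It follows that:
\begin{itemize}
\item $D$ is supported in $Z\subset\cW$, with $\|\nabla^2_yD\|\le C\rho$ and $|\nabla_xD|\le C\lambda\tau\to0$;
\item where $|w|\le3$, we have $D=\eps^2\chi(a)$ and so $\|\nabla_x^2D\|\le C$;
\item at each logged price, $\nabla_xD=\eps\chi'(a)\psi\,\nu$, which has norm at most $C\eps$.
\end{itemize}

\emph{Restoring convexity.} Let $\Phi$ be smooth and convex, with $\Phi'=0$ on $(-\infty,\frac52]$ and $\Phi'=1$ on $[3,\infty)$. Put
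\[
f(a,w)=\Phi\Big(\sqrt{1+|w|^2}+\log(1+\exp a)\Big),\qquad F(x)=\rho f(y).
\]
The function $f$ is convex, and $\nabla f=0$ on the segment $\{w=0,\ |a|\le1\}$. On $Z\cap\{|w|\ge3\}$ the argument of $\Phi$ exceeds $3$, so $\nabla_y^2F\succeq c\rho\,\mathrm{Id}$ there. On all of $\cX$,
\[
|\nabla_xF|\le2,\qquad x\cdot\nabla_xF=(\rho/\eps)\,s\,\partial_af+\rho\,w\cdot\nabla_wf\ge0 .
\]
Set $U_\pm=U_0+F/60\pm bD$. The Hessian of $bD$ is dominated by that of $U_0$ where $|w|\le3$, and by that of $F/60$ on the rest of $Z$. Both functions are thus convex, and Lemma \ref{lem:real} turns them into models in $\cQ_U$.

\emph{Two-point comparison.} The two revenue functions satisfy $R_++R_-\le2J_0$ everywhere. On the segment $\{w=0,\ |a|\le1\}$ they equal $J_0\mp b\eps s\chi'(a)$. Since $\chi'$ takes both signs, both optimal revenues exceed $J_0+c\eps$. At every price, the two optimality gaps are therefore nonnegative and sum to at least $2c\eps$.

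The KL divergence between the two laws of the data is at most $\eps^{-2}\cdot Cb^2\eps^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The two expected gaps of any rule thus sum to at least $c\eps$, and $\cG(X,\cQ_U)\ge c\eps/2$. \qed

\end{document}
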